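\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[square,comma,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pb}{p(\text{benefit})}
\newcommand{\ph}{p(\text{harm})}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}

\begin{document}

\title[]{Sharp Bounds on the Probabilities of Benefit and Harm from a Single Proxy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Pe\~na (2023) used a binary nondifferential proxy of a binary unmeasured confounder to tighten the bounds on the probabilities of benefit and harm. We derive the sharp bounds for a binary proxy and every number of confounder levels. With two levels, they are obtained by comparing a few explicit candidates, and they remain sharp when combined with sensitivity parameters for the outcome and the proxy. They can be arbitrarily narrow while Pe\~na's interval is arbitrarily close to $[0,1]$. With three levels, the lower bound is zero, but the upper bound improves on the one without a proxy by an explicit amount, which is positive exactly when six observable inequalities hold. With four or more levels, the proxy yields no improvement.
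\end{abstract}

\begin{figure}[t]
\centering
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (X) {$X$};
\node at (2,0) (Y) {$Y$};
\node at (1,1.2) (U) {$U$};
\node at (3,1.2) (V) {$V$};
\path[->] (X) edge (Y);
\path[->] (U) edge (X);
\path[->] (U) edge (Y);
\path[->] (U) edge (V);
\end{tikzpicture}
\caption{The confounder $U$ is seen only through the proxy $V$.}\label{fig:dag}
\end{figure}

\section{Introduction}

Figure \ref{fig:dag} shows the setting of this paper. An exposure $X\in\{x,x'\}$ and an outcome $Y\in\{y,y'\}$ have an unmeasured common cause $U$, of which we record a proxy $V\in\{v,v'\}$. Think of $x$ as treatment and $y$ as recovery. We write $Y_x$ and $Y_{x'}$ for the counterfactual outcomes, and abbreviate $Y_x=y$ as $y_x$, and so on. The shares of the population that the treatment helps and hurts are
\[
\pb=p(y_x,y'_{x'}) \qquad\text{and}\qquad \ph=p(y'_x,y_{x'}).
\]
Exchanging $x$ and $x'$ turns one into the other, so we state our results for $\pb$ only.

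By a \emph{model} we mean a distribution in which $X$, $V$ and the pair $(Y_x,Y_{x'})$ are mutually independent given $U$, $Y=Y_X$, and $0<p(x|u)<1$ for every level $u$ of positive probability. The observed distribution $p(X,Y,V)$ is assumed to be strictly positive. Bounds are \emph{sharp} if they are the infimum and the supremum of $\pb$ over the models that reproduce it.

Without the proxy, the sharp bounds are \cite{TP}
\begin{equation}\label{eq:obs}
0\le \pb\le p(x,y)+p(x',y').
\end{equation}
Pe\~na \cite{Pena} tightened them in two ways. His first method takes limits $m_x\le p(y|x,U)\le M_x$ and $m_{x'}\le p(y|x',U)\le M_{x'}$ from the analyst. His second method uses the proxy, and requires $U$ to be binary. It compares $p(y_x)$ with $S_x=\sum_v p(y|x,v)p(v)$, and $p(y_{x'})$ with $S_{x'}$, according to the signs of
\begin{equation}\label{eq:signs}
p(y|x,v)-p(y|x,v'),\quad p(y|x',v)-p(y|x',v'),\quad p(x|v)-p(x|v').
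\end{equation}
For instance, when the three signs agree, his best bounds are
\begin{equation}\label{eq:pena}
0\le\pb\le\min\left\{\begin{array}{c}
S_x,\quad 1-S_{x'},\\
p(x,y)+p(x',y'),\\
S_x-S_{x'}+p(x,y')+p(x',y)
\end{array}\right\}.
\end{equation}

This leaves open how much the proxy really reveals, and what remains if $U$ is not binary. We answer both questions by computing the sharp bounds for every number of levels of $U$. Table \ref{tab:summary} summarizes the answer.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Levels of $U$ & Sharp lower bound & Sharp upper bound\\
\hline
2 (Theorem \ref{thm:two}) & $L$ & $H$\\
3 (Theorem \ref{thm:three}) & $0$ & $p(x,y)+p(x',y')-\lambda$\\
4 or more (Theorem \ref{thm:three}) & $0$ & $p(x,y)+p(x',y')$\\
\hline
\end{tabular}
\caption{Sharp bounds of $\pb$. The quantities $L$, $H$ and $\lambda$ depend only on $p(X,Y,V)$.}\label{tab:summary}
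\end{table}

Section \ref{sec:two} treats a binary confounder, with and without sensitivity parameters. Section \ref{sec:three} treats three or more levels. Both sections end with examples. Section \ref{sec:discussion} reviews related work and says what is left open. The two theorems are proved in the appendices.

\section{Sharp Bounds of $\pb$ for a Binary Confounder}\label{sec:two}

Suppose for a moment that we knew $p(U,V,X,Y)$, with $U$ categorical and $V$ independent of $(X,Y)$ given $U$. Within a level $u$, the margins of $(Y_x,Y_{x'})$ would be known, and every coupling of them would define a model. By the Fr\'echet inequalities, the possible values of $\pb$ would then be exactly those satisfying
\begin{equation}\label{eq:frechet}
\begin{split}
\pb&\ge\sum_u p(u)\max\{0,\,p(y|x,u)-p(y|x',u)\},\\
\pb&\le\sum_u p(u)\min\{p(y|x,u),\,p(y'|x',u)\}.
\end{split}
\end{equation}
This is well known \cite{TP,KC}. Our task is to optimize these two sums over all the distributions $p(U,V,X,Y)$ that agree with the data.

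In this section, $U\in\{u,u'\}$ and $V$ is not independent of $(X,Y)$. Consider the line
\[
q_t=p(X,Y)+t\,[\,p(X,Y|v)-p(X,Y|v')\,].
\]
It passes through $p(X,Y|v')$ at $r_0=-p(v)$ and through $p(X,Y|v)$ at $s_0=p(v')$. Let $[r_1,s_1]$ be the interval on which the four entries of $q_t$ are nonnegative, and let
\[
I=[r_1,r_0],\qquad J=[s_0,s_1].
\]
For $t\in[r_1,s_1]$, define
\[
e(t)=q_t(x,y)+q_t(x,y'),\qquad \alpha(t)=\frac{q_t(x,y)}{e(t)},\qquad \beta(t)=\frac{q_t(x',y)}{1-e(t)}.
\]
A denominator can vanish only at $r_1$ or $s_1$. In that case the ratio is constant, and we extend it by continuity.

The next lemma is the usual description of a two-component mixture \cite{HKS}.

\begin{lemma}\label{lem:line}
Up to the labeling of $U$, the possible distributions $p(U,V,X,Y)$ correspond to the pairs $(r,s)\in I\times J$ with $0<e(r),e(s)<1$, through
\[
p(X,Y|u)=q_s,\qquad p(X,Y|u')=q_r,\qquad p(u)=\frac{-r}{s-r}.
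\]
\end{lemma}

\begin{proof}
The distinct points $q_{r_0}$ and $q_{s_0}$ are both mixtures of $p(X,Y|u)$ and $p(X,Y|u')$. The latter therefore lie on the line, and can be labeled as $q_s$ and $q_r$ with $r\le r_0<s_0\le s$. The mixture weights must be $p(u|v)=(s_0-r)/(s-r)$ and $p(u|v')=(r_0-r)/(s-r)$, which average to the stated $p(u)$. Conversely, for any pair as in the statement, these formulas define a distribution $p(V)p(U|V)p(X,Y|U)$ with the right margin.
\end{proof}

Let
\[
f=\max\{0,\alpha-\beta\},\qquad g=\min\{\alpha,1-\beta\},\qquad \Gamma_\phi(r,s)=\frac{s\,\phi(r)-r\,\phi(s)}{s-r}.
\]
The two sums in Equation \ref{eq:frechet} are then $\Gamma_f(r,s)$ and $\Gamma_g(r,s)$. They are in general neither convex nor concave, but only a few pairs $(r,s)$ need to be examined. Let $K_f$ consist of the endpoints of $I$ and $J$ and the solutions in $I\cup J$ of
\[
q_t(x,y)\,q_t(x',y')=q_t(x,y')\,q_t(x',y).
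\]
Define $K_g$ in the same way from
\[
q_t(x,y)\,q_t(x',y)=q_t(x,y')\,q_t(x',y').
\]
These equations have degree at most two, and they express $\alpha=\beta$ and $\alpha=1-\beta$, respectively. Here and below, an equation that holds identically contributes no solutions.

\begin{theorem}\label{thm:two}
For a binary confounder, the sharp bounds of $\pb$ are
\[
L=\min_{I\times J}\Gamma_f\qquad\text{and}\qquad H=\max_{I\times J}\Gamma_g.
\]
Every value strictly between them is attained by a model, and so are $L$ and $H$ if $0<e<1$ on $I\cup J$. Moreover:
\begin{enumerate}
\item[(i)] The maximum is reached at one of the at most nine pairs with both coordinates in $K_g$.
\item[(ii)] The minimum is reached at a pair with one coordinate $\kappa$ in $K_f$, and the other either in $K_f$ or among the solutions $t$ of
\begin{equation}\label{eq:tangent}
f(\kappa)=\alpha(t)-\beta(t)+(\kappa-t)\,[\alpha'(t)-\beta'(t)].
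\end{equation}
After clearing denominators, this equation has degree at most four. It is not needed if $\alpha-\beta$ is convex or concave.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:two}. It follows that $L>0$ if and only if $\alpha>\beta$ on all of $I$ or on all of $J$.

The theorem extends to a proxy with any finite number of levels. A binary confounder then forces all the distributions $p(X,Y|V)$ onto one line $q_t$ with $q_0=p(X,Y)$. We take $r_0$ and $s_0$ to be their smallest and largest coordinates, and the proofs are unchanged.

\subsection{Bounds under Monotonicity Conditions}\label{sec:mono}

The bounds simplify in the two situations singled out in \cite{Pena}. The derivatives $\alpha'$, $\beta'$ and $e'$ have constant signs, namely those of the three differences in Equation \ref{eq:signs}. Since $e\alpha$ and $(1-e)\beta$ are affine,
\begin{equation}\label{eq:second}
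\alpha''=-\frac{2e'\alpha'}{e},\qquad \beta''=\frac{2e'\beta'}{1-e}.
\end{equation}
If the three differences are all nonnegative or all nonpositive, then $\alpha$ and $1-\beta$ are concave, and so is $g$. The highest chord is then the innermost one, $(r_0,s_0)$, and
\begin{equation}\label{eq:H}
H=\sum_v p(v)\min\{p(y|x,v),\,p(y'|x',v)\}.
\end{equation}
If the first two are nonnegative and the third is nonpositive, or vice versa, then $f$ is convex and
\begin{equation}\label{eq:L}
L=\sum_v p(v)\max\{0,\,p(y|x,v)-p(y|x',v)\}.
\end{equation}
Thus, in each situation, one sharp bound is obtained by using $V$ in place of $U$ in Equation \ref{eq:frechet}. The other bound, which \cite{Pena} leaves at its value in Equation \ref{eq:obs}, is given by Theorem \ref{thm:two}. It requires only quadratic equations, because $\alpha-\beta$ is concave or convex.

\subsection{Sensitivity Analysis}\label{sec:SA}

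Pe\~na \cite{Pena} suggested extending his sensitivity analysis to the graph with a proxy, with the sensitivity and specificity of the proxy as parameters. Theorem \ref{thm:two} does this without losing sharpness. Let $u$ be the level at which $v$ is more likely. The weights in the proof of Lemma \ref{lem:line} give
\[
p(v|u)=p(v)\Big(1-\frac{s_0}{r}\Big),\qquad p(v'|u')=p(v')\Big(1-\frac{r_0}{s}\Big).
\]
Hence, a closed range for the sensitivity $p(v|u)$ confines $r$ to a closed subinterval of $I$, and one for the specificity $p(v'|u')$ confines $s$ to a closed subinterval of $J$. The limits $m_x\le\alpha\le M_x$ and $m_{x'}\le\beta\le M_{x'}$ also cut out closed subintervals, since $\alpha$ and $\beta$ are monotone.

The analyst may impose any of these restrictions together. If some model satisfies them, then Theorem \ref{thm:two} holds with $I$ and $J$ replaced by the resulting subintervals, as its proof covers this case. If none does, the data refute the restrictions.

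\subsection{Examples}

We first show that the gain over \cite{Pena} can be nearly the whole unit interval. Let $p(v)=1/2$ and $0<\epsilon<0.2$. List the cells in the order $(x,y)$, $(x,y')$, $(x',y)$, $(x',y')$, let
\[
p(X,Y|v)=\big(\,0.6(1-\epsilon),\ 0.1\epsilon,\ 0.9\epsilon,\ 0.4(1-\epsilon)\,\big),
\]
and let $p(X,Y|v')$ have the same entries in reverse order. The differences in Equation \ref{eq:signs} are positive, so Equations \ref{eq:pena} and \ref{eq:H} apply. We have $s_1=-r_1=5/8$, and the concave function $\alpha-\beta$ equals $3(1-\epsilon)/(3+5\epsilon)$ at both points. The sharp bounds are therefore
\[
\frac{3(1-\epsilon)}{3+5\epsilon}\le\pb\le\frac{4(1-\epsilon)}{4+5\epsilon}.
\]
For $\epsilon=0.1$ this is $[0.771,0.800]$, whereas Equation \ref{eq:pena} gives $[0,0.882]$. As $\epsilon\to0$, the sharp interval shrinks to the point $1$, and the interval in Equation \ref{eq:pena} tends to $[0,1]$.

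Next, we revisit the running example in \cite{Pena}, where $p(x)=0.24$, $p(x|v)=0.216$ and $p(x|v')=0.312$. Using $e$ as the coordinate on the line,
\[
\alpha=0.7-\frac{0.06}{e},\qquad \beta=\frac{0.16}{1-e}-0.1,\qquad \frac{3}{35}\le e\le\frac{47}{55}.
\]
Here $\alpha=\beta$ at $e\approx0.096$ and $e\approx0.779$, so $L=0$. Also, $H=S_x\approx0.444$. So Equation \ref{eq:pena} happens to be sharp in this example. Now suppose that the analyst accepts $m_x=0.3$ and $M_{x'}=0.4$, which confines $e$ to $[0.15,0.68]$. The sharp lower bound becomes $18/85\approx0.212$. The better of the two methods in \cite{Pena} gives $0.156$.

\section{Sharp Bounds of $\pb$ for a Non-Binary Confounder}\label{sec:three}

With three levels, the distributions $p(X,Y|U)$ can leave the line $q_t$, and Lemma \ref{lem:line} fails. Nevertheless, the sharp bounds have a closed form. Arrange the observed probabilities in the tables
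\begin{align*}
P&=\mat{A}{b}{c}{D}=\mat{p(x,y,v)}{p(x,y',v)}{p(x',y',v)}{p(x',y,v)},\\
Q&=\mat{a}{B}{C}{d}=\mat{p(x,y,v')}{p(x,y',v')}{p(x',y',v')}{p(x',y,v')}.
\end{align*}
The first columns contain the cells that are compatible with benefit. Label $V$ so that $\det P\ge\det Q$, and consider the condition
\begin{equation}\label{eq:six}
\begin{gathered}
AD>bc,\qquad BC>ad,\\
AB>ab,\qquad CD>cd,\qquad AC>ac,\qquad BD>bd.
\end{gathered}
\end{equation}
When it holds, let
\begin{align*}
\lambda_1&=\frac{AD-bc}{c+D}, & \lambda_2&=A-c\,\frac aC,\\
\lambda_3&=\Big(A-b\,\frac aB\Big)\frac{D}{c+D}, & \lambda_4&=\frac{A\,(D-b\,d/B)}{c+D-b\,d/B}.
\end{align*}
Let $\lambda_i^*$ be obtained from $\lambda_i$ by the exchange
\begin{equation}\label{eq:mirror}
A\leftrightarrow C,\qquad B\leftrightarrow D,\qquad a\leftrightarrow c,\qquad b\leftrightarrow d.
\end{equation}
This exchange swaps the labels of $X$, $Y$ and $V$ simultaneously, so it preserves $\pb$ and Equation \ref{eq:six}. All eight numbers are positive. Define
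\[
\lambda=\begin{cases}
\min\{\lambda_1,\dots,\lambda_4,\lambda_1^*,\dots,\lambda_4^*\}&\text{if Equation \ref{eq:six} holds,}\\
0&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:three}
Suppose that $U$ is only known to have at most $k$ levels.
\begin{enumerate}
\item[(i)] If $k=3$, then the sharp bounds are
\[
0\le\pb\le p(x,y)+p(x',y')-\lambda.
\]
\item[(ii)] If $k\ge4$, then the sharp bounds are those in Equation \ref{eq:obs}. This also holds for a proxy with any finite number of levels.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:three}. Note that, for $k=3$, the proxy is informative if and only if Equation \ref{eq:six} holds. Note also that a positive lower bound derived from a binary proxy alone, whether ours or that of \cite{Pena}, depends entirely on $U$ being binary.

\subsection{Example}

Let $X$ be independent of $(Y,V)$, with $p(x)=p(v)=0.5$, $p(y|v)=0.8$ and $p(y|v')=0.2$. Then $A=B=C=D=0.2$ and $a=b=c=d=0.05$, so Equation \ref{eq:six} holds. We have $\lambda_i^*=\lambda_i$ and
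\[
(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=(0.15,\ 0.1875,\ 0.15,\ 3/19),
\]
so $\lambda=0.15$. The sharp interval is $[0,0.2]$ for two levels by Equations \ref{eq:H} and \ref{eq:L}, $[0,0.35]$ for three levels, and $[0,0.5]$ for four or more. Since $S_x=S_{x'}=0.5$, all the proxy bounds in \cite{Pena} return $[0,0.5]$. We thus obtain a narrower interval even after weakening the assumption on $U$.

\section{Discussion}\label{sec:discussion}

We have determined what a binary nondifferential proxy implies about $\pb$ and $\ph$, for each limit on the number of confounder levels. The closest work is \cite{Pena}, whose setting and sensitivity parameters we have adopted. Its proxy bounds build on the bias attenuation results in \cite{OV,Pena2020}. These are one-sided statements about $p(y_x)$ and $p(y_{x'})$. We also use the nonnegativity of $p(X,Y|U)$, which limits the confounding on the other side, and we apply the Fr\'echet inequalities within the levels of $U$. The latter idea comes from the bounds for measured covariates in \cite{KC,MLP}.

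Several of our tools are borrowed. Lemma \ref{lem:line} is an instance of the analysis of finite mixtures in \cite{HKS}, and each pair $(r,s)$ amounts to restoring the confounder from a known $p(V|U)$ as in \cite{KP}. The supporting line in Appendix \ref{app:two} is a standard device for moment problems. Equation \ref{eq:six} is due to Seigal and Mont\'ufar \cite{SM} in another guise. Let $Z$ indicate that $(X,Y)$ is $(x,y)$ or $(x',y')$. Their description of $2\times2\times2$ tables shows that Equation \ref{eq:six} holds exactly when $p(X,Z,V)$ is not a mixture of three product distributions. By their simulations, this is the case on about a quarter of the probability simplex. As they also note, four product distributions always suffice, which is the reason behind Theorem \ref{thm:three}(ii). Theorem \ref{thm:three}(i) adds the exact amount by which the bound improves. Our proof of it does not rely on their results.

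Other work on proxies has different targets or assumptions. The bounds in \cite{Ghassami} concern mean effects, and the single-proxy ones rely on bridge functions. Those in \cite{Zhang} concern interventional probabilities, and are computed by branch-and-bound from given limits on $p(V|U)$. Polynomial programming \cite{Duarte} can approximate sharp bounds numerically for a given discrete distribution, but it does not provide formulas. Point identification of $\pb$ is possible with an instrument or with further proxies \cite{Kawakami,SK}. Recent sharpness results for multivalued probabilities of causation \cite{ShuLi} take experimental probabilities as input, which we do not. Finally, \cite{JZ} also studies how sharp bounds grow with the number of confounder levels, but for the average treatment effect, with Gaussian mixture outcomes and no proxy. We are not aware of earlier formulas for the sharp bounds in Theorems \ref{thm:two} and \ref{thm:three}(i).

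One case remains open: a confounder with three levels and a proxy with more than two. Dichotomizing the proxy and applying Theorem \ref{thm:three} then gives valid bounds, but we do not claim that they are sharp. Moreover, our sensitivity analysis covers only binary confounders, and we have treated $p(X,Y,V)$ as known rather than estimated.

\begin{thebibliography}{99}

\bibitem{TP} J. Tian and J. Pearl. Probabilities of Causation: Bounds and Identification. \emph{Annals of Mathematics and Artificial Intelligence}, 28:287--313, 2000.

\bibitem{Pena} J. M. Pe\~na. Bounding the Probabilities of Benefit and Harm Through Sensitivity Parameters and Proxies. \emph{Journal of Causal Inference}, 11, 2023. arXiv:2303.05396.

\bibitem{KC} M. Kuroki and Z. Cai. Statistical Analysis of `Probabilities of Causation' Using Co-variate Information. \emph{Scandinavian Journal of Statistics}, 38:564--577, 2011.

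\bibitem{HKS} M. Henry, Y. Kitamura, and B. Salani\'e. Partial Identification of Finite Mixtures in Econometric Models. \emph{Quantitative Economics}, 5:123--144, 2014.

\bibitem{OV} E. L. Ogburn and T. J. VanderWeele. On the Nondifferential Misclassification of a Binary Confounder. \emph{Epidemiology}, 23:433--439, 2012.

\bibitem{Pena2020} J. M. Pe\~na. On the Monotonicity of a Nondifferentially Mismeasured Binary Confounder. \emph{Journal of Causal Inference}, 8:150--163, 2020.

\bibitem{MLP} S. Mueller, A. Li, and J. Pearl. Causes of Effects: Learning Individual Responses from Population Data. In \emph{Proceedings of IJCAI}, pages 2712--2718, 2022.

\bibitem{KP} M. Kuroki and J. Pearl. Measurement Bias and Effect Restoration in Causal Inference. \emph{Biometrika}, 101:423--437, 2014.

\bibitem{SM} A. Seigal and G. Mont\'ufar. Mixtures and Products in Two Graphical Models. arXiv:1709.05276, 2017.

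\bibitem{Ghassami} A. Ghassami, Y. Zhang, I. Shpitser, and E. Tchetgen Tchetgen. Partial Identification of Causal Effects Using Proxy Variables. arXiv:2304.04374, 2023.

\bibitem{Zhang} Z. Zhang. Partial Identification with Proxy of Latent Confoundings via Sum-of-Ratios Fractional Programming. arXiv:2210.09885, 2022.

\bibitem{Duarte} G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, and I. Shpitser. An Automated Approach to Causal Inference in Discrete Settings. \emph{Journal of the American Statistical Association}, 119:1778--1793, 2024.

\bibitem{Kawakami} Y. Kawakami. Instrumental Variable-based Identification for Causal Effects using Covariate Information. In \emph{Proceedings of AAAI}, pages 12131--12138, 2021.

\bibitem{SK} R. Shingaki and M. Kuroki. Identification and Estimation of Joint Probabilities of Potential Outcomes in Observational Studies with Covariate Information. In \emph{Advances in Neural Information Processing Systems}, volume 34, pages 26475--26486, 2021.

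\bibitem{ShuLi} X. Shu and A. Li. Unified Sharp Bounds on Probabilities of Causation. arXiv:2610.27398, 2026.

\bibitem{JZ} S. J. Jun and F. Zincenko. Sensitivity Analysis for the Average Treatment Effect under Discrete Unobserved Confounders. arXiv:2606.22255, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

We allow $I$ and $J$ to be closed subintervals as in Section \ref{sec:SA}. The pairs allowed by Lemma \ref{lem:line} form a convex and dense subset of $I\times J$, since at most the values $r=r_1$ and $s=s_1$ are excluded. By Equation \ref{eq:frechet}, the possible values of $\pb$ are the numbers $(1-\theta)\Gamma_f(r,s)+\theta\,\Gamma_g(r,s)$ with $(r,s)$ in this subset and $\theta\in[0,1]$. Continuity and connectedness give all the claims that precede (i).

To prove (i) and (ii), we minimize $\Gamma_\phi$ for $\phi=-g$ and for $\phi=f$. In both cases, $\phi$ is the maximum of two rational functions, which we call its branches. They are $-\alpha$ and $\beta-1$ in the first case, and $0$ and $\alpha-\beta$ in the second. Call the points of $K_g$, respectively $K_f$, knots. Between consecutive knots in $I$ or in $J$, the function $\phi$ coincides with a single branch.

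Choose a minimizer $(r,s)$ with as many coordinates at knots as possible. Let $\Lambda$ be the affine function that agrees with $\phi$ at $r$ and $s$, so that $\Gamma_\phi(r,s)=\Lambda(0)$. For $t\in I$,
\[
0\le\Gamma_\phi(t,s)-\Lambda(0)=\frac{s}{s-t}\,[\phi(t)-\Lambda(t)],
\]
and similarly for $t\in J$. Hence $\phi\ge\Lambda$ on $I\cup J$.

Suppose that a coordinate $t\in\{r,s\}$ is not a knot, and let $\psi$ be the branch that equals $\phi$ around $t$. Then $\psi-\Lambda$ has a local minimum of value zero at $t$, so $\Lambda$ is tangent to $\psi$ there. Also $\psi\ne\Lambda$, since otherwise we could slide $t$ to a knot without changing $\Gamma_\phi$.

The branch $\psi$ cannot be concave on $[r_1,s_1]$. If it were, then $\psi\le\Lambda$, so $\psi=\Lambda$ near $t$ and hence everywhere. Nor can it be convex. If it were, it would be strictly convex, being rational and not affine, and then $\phi\ge\psi>\Lambda$ at the other coordinate, where in fact $\phi=\Lambda$.

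By Equation \ref{eq:second}, each of $\alpha$ and $\beta$ is convex or concave. So both coordinates are knots when $\phi=-g$. There are at most six knots, which proves (i). The same argument proves the last claim in (ii).

When $\phi=f$, a coordinate that is not a knot must lie on the branch $\psi=\alpha-\beta$. If neither coordinate were a knot, then the polynomial $e(1-e)(\psi-\Lambda)$, of degree at most three, would have two double roots. This would force $\psi=\Lambda$. So one coordinate $\kappa$ is a knot, and tangency at the other is Equation \ref{eq:tangent}. Since $\psi$ is a ratio of polynomials of degree at most two, multiplying by $e^2(1-e)^2$ yields an equation of degree at most four. It does not hold identically, because the right-hand side of Equation \ref{eq:tangent} has derivative $(\kappa-t)\psi''(t)$ and $\psi$ is not affine. \qed

\section{Proof of Theorem \ref{thm:three}}\label{app:three}

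Call a nonnegative $2\times2$ matrix \emph{admissible} if it is zero or both of its row sums are positive. For an admissible $W\ne0$ with row sums $m$ and $n$, let
\begin{gather*}
\alpha_W=W_{11}/m,\qquad \gamma_W=W_{21}/n,\qquad h(W)=\min\{\alpha_W,\gamma_W\},\\
\ell(W)=W_{11}+W_{21}-(m+n)\,h(W),
\end{gather*}
and let $\ell(0)=0$. The function $\ell$ is nonnegative, homogeneous of degree one, and unchanged by swapping the rows. Since $\det W=mn(\alpha_W-\gamma_W)$,
\begin{equation}\label{eq:ell}
\ell(W)=W_{11}-m\gamma_W=\frac{\det W}{n}\qquad\text{if }\det W\ge0.
\end{equation}

Let $W_u$ be the table of $p(X,Y,u)$, arranged like $P$, and let $w_u=p(v|u)$. The possible distributions $p(U,V,X,Y)$ correspond to the decompositions
\begin{equation}\label{eq:decomp}
P=\sum_u w_uW_u,\qquad Q=\sum_u(1-w_u)W_u
\end{equation}
with $W_u$ admissible and $w_u\in[0,1]$. The upper limit in Equation \ref{eq:frechet} equals $p(x,y)+p(x',y')-\sum_u\ell(W_u)$. We call $\sum_u\ell(W_u)$ the \emph{loss}. For the upper bounds, we must show that the infimum of the loss is $\lambda$ with three levels and zero with four.

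We often use decompositions of the special form
\begin{equation}\label{eq:shared}
P=\mu R+P_1,\qquad Q=\nu R+Q_1,
\end{equation}
with $R$, $P_1$, $Q_1$ admissible and $\mu,\nu\ge0$. These have at most three levels, with tables $(\mu+\nu)R$, $P_1$ and $Q_1$, and with $w_u$ equal to $\mu/(\mu+\nu)$, $1$ and $0$.

\subsection{Attaining the bounds}

Let $E=\left(\begin{smallmatrix}1&\tau\\ \tau&1\end{smallmatrix}\right)$ with $\tau>0$ small. For an entrywise positive matrix $T$, the identity $T=\sum_iE_{\cdot i}(E^{-1}T)_{i\cdot}$ splits $T$ into two positive matrices of rank one. As $\tau\to0$, they tend to the two matrices that keep one row of $T$ and are zero elsewhere. Transposing gives an analogous split by columns.

\emph{Four levels.} Let $T_v$ be the table of $p(X,Y,v)$ for each level $v$ of the proxy. Then
\[
T_v=\sum_{i,j}\theta_{ijv}\,E_{\cdot i}E_{j\cdot},\qquad \theta_{ijv}=(E^{-1}T_vE^{-1})_{ij}>0.
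\]
Take $U=(i,j)$, with table $(\sum_v\theta_{ijv})E_{\cdot i}E_{j\cdot}$ and $p(v|i,j)$ proportional to $\theta_{ijv}$. All four tables have rank one, so the loss is zero. Now repeat the construction with the columns of the tables indexed by $y$ and $y'$. Rank one then means that $p(y|x,u)=p(y|x',u)$, so $\pb=0$ is attained. This proves (ii).

\emph{Three levels, with $\det P\det Q\ge0$.} Suppose that both determinants are nonnegative. Let $R$ be a positive matrix of rank one close to $\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$. Then $\det(P-\mu R)$ is affine in $\mu$, and vanishes at some $\mu\ge0$ close to $\det P/D$. For this $\mu$, the matrix $P-\mu R$ is close to $\left(\begin{smallmatrix}bc/D&b\\c&D\end{smallmatrix}\right)$, and hence positive. The same argument applies to $Q$. So Equation \ref{eq:shared} holds with three matrices of rank one, and the loss is zero. If both determinants are nonpositive, swap the columns first.

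\emph{Three levels, lower bound.} Index the columns of the two observed tables by $y$ and $y'$. Unless their determinants have strictly opposite signs, the previous paragraph gives three levels with $p(y|x,u)=p(y|x',u)$. Otherwise, use the table with negative determinant as one level, and split the other into two positive tables of rank one. Either way $p(y|x,u)\le p(y|x',u)$ for all $u$, so $\pb=0$ is attained.

\emph{Three levels, with $\det P>0>\det Q$.} Let $R_0$ keep the first column, the first row, or the second column of $Q$, and be zero elsewhere. Split $Q=R+Q_1$ into positive matrices of rank one with $R\to R_0$, and set $P_1=P-\mu R$. This shows that the infimum of the loss is at most $\ell(P-\mu R_0)$ for every $\mu\ge0$ such that $P-\mu R_0$ is positive. The choice $\mu=0$ gives $\lambda_1$.

Now increase $\mu$ until an entry of $P-\mu R_0$ vanishes. The second row sum stays away from zero. For the three choices of $R_0$, a diagonal entry vanishes at that moment if and only if $AC\le ac$, $AB\le ab$, or $BD\le bd$, respectively. In that case, the determinant tends to zero no later than this moment, so the infimum is zero by Equation \ref{eq:ell}. Otherwise, $\ell(P-\mu R_0)$ tends to $\lambda_2$, $\lambda_3$ or $\lambda_4$, respectively. The exchange in Equation \ref{eq:mirror} gives the values $\lambda_i^*$, and gives zero when $CD\le cd$.

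Thus the infimum of the loss is always at most $\lambda$. It remains to prove that no decomposition with three levels has loss below $\lambda$ when Equation \ref{eq:six} holds.

\subsection{Decompositions of the special form}

\begin{lemma}\label{lem:shared}
Let $P$ and $Q$ be any nonnegative matrices satisfying Equation \ref{eq:six}. Every decomposition as in Equation \ref{eq:shared} has loss at least $\lambda(P,Q)$.
\end{lemma}

\begin{proof}
The loss is $\Sigma_P+\Sigma_Q$, where $\Sigma_P=\mu\ell(R)+\ell(P_1)$ and $\Sigma_Q=\nu\ell(R)+\ell(Q_1)$. Since $\ell(P)=\lambda_1$ and $\ell(Q)=\lambda_1^*$, we may assume that
\begin{equation}\label{eq:beat}
\Sigma_P<\ell(P)\qquad\text{and}\qquad\Sigma_Q<\ell(Q).
\end{equation}
Then $P_0=\mu R$ and $P_1$ are nonzero. Let $m_i$ and $n_i$ be the row sums of $P_i$, let $m$ and $n$ be those of $P$, and let $h_i=h(P_i)$. We have
\begin{gather*}
\Sigma_P=A+c-\sum_i(m_i+n_i)h_i,\qquad \ell(P)=A+c-(m+n)\gamma_P,\\
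n_0h_0+n_1h_1\le c=n\gamma_P.
\end{gather*}
It follows that
\begin{equation}\label{eq:basic}
\Sigma_P\ge A-m_0h_0-m_1h_1.
\end{equation}
It also follows, with Equation \ref{eq:beat}, that one $h_i$ is above $\gamma_P$ and the other is below it. We say that $R$ is \emph{high} for $P$ if $h_0>\gamma_P>h_1$, and \emph{low} for $P$ if $h_1>\gamma_P>h_0$. In the low case $\gamma_{P_1}>\gamma_P$, and therefore $\gamma_R<\gamma_P$.

The exchange in Equation \ref{eq:mirror} swaps $P$ with $Q$ and swaps the rows. It gives the corresponding notions for $Q$. In particular, $\alpha_R<\alpha_Q$ if $R$ is low for $Q$. Note that $c>0$ because $\gamma_P$ exceeds some $h_i$, and likewise $a>0$. Up to the exchange, there are three cases.

\emph{Case 1: $R$ is high for both.} Let $\eta=n_0/m_0$, which depends only on $R$. If $n_1/m_1<\eta$, then $m_0/m<n_0/n$. As $h_0>h_1$, this would give
\[
\frac{m_0h_0+m_1h_1}{m}\le\frac{n_0h_0+n_1h_1}{n}\le\gamma_P,
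\]
and hence $\Sigma_P\ge\ell(P)$ by Equation \ref{eq:basic}, contradicting Equation \ref{eq:beat}. So $m_i\le n_i/\eta$ for both $i$, and Equation \ref{eq:basic} gives $\Sigma_P\ge A-c/\eta$. By symmetry, $\Sigma_Q\ge C-a\eta$.

The sum of these two bounds is concave on $[c/A,C/a]$, and its values at the endpoints are $\lambda_2^*$ and $\lambda_2$. If $\eta<c/A$, then $\Sigma_Q\ge\lambda_2^*$. If $\eta>C/a$, then $\Sigma_P\ge\lambda_2$. So the loss is at least $\lambda$.

\emph{Case 2: $R$ is high for $P$ and low for $Q$.} Here
\[
h_1<\gamma_P<h_0\le\alpha_R<\frac{a}{a+B}.
\]
Since $m_0(1-\alpha_R)\le b$, we have $m_0\le b(a+B)/B$. By Equation \ref{eq:basic},
\begin{equation}\label{eq:l3}
\Sigma_P\ge A-m\gamma_P-m_0(h_0-\gamma_P)\ge\lambda_1-\frac bB\,[\,a-(a+B)\gamma_P\,]=\lambda_3.
\end{equation}
The last equality is an algebraic identity that does not depend on the case.

\emph{Case 3: $R$ is low for both.} Since $\alpha_R<1$ and $\gamma_R<1$, the second column of $R$ is positive. In particular, $b,d>0$. In this case, let $\eta=R_{22}/R_{12}$. We claim that
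\begin{equation}\label{eq:F}
\Sigma_P\ge F(\eta):=\frac{A\,(D-b\eta)}{c+D-b\eta}\qquad\text{if }\eta<D/b.
\end{equation}
Let $\xi=h_0/(1-h_0)$, so that $\xi<c/D$. Let $\sigma\in(0,b]$ be the upper right entry of $P_0$, and let
\[
R_z=\mat{z}{1}{\eta z}{\eta}.
\]
The matrix $P_0-\sigma R_\xi$ is nonnegative and has a zero second column. Transfer it from $P_0$ to $P_1$. This leaves $h_0$ unchanged, does not decrease $h_1$, and moves mass to the level with the larger $h_i$. So it does not increase $\Sigma_P$. As $R_\xi$ has rank one, we obtain $\Sigma_P\ge\ell(P-\sigma R_\xi)$.

For every $z\in[0,c/D]$, the matrix
\[
P-bR_z=\mat{A-bz}{0}{c-b\eta z}{D-b\eta}
\]
is nonnegative with a positive diagonal. Thus $\det(P-tR_\xi)$, which is affine in $t$, is positive on $[0,b]$. By Equation \ref{eq:ell}, $\ell(P-tR_\xi)$ is a ratio of positive affine functions of $t$, and so it is monotone. It is smaller at $\sigma$ than at $0$ by Equation \ref{eq:beat}, so it decreases. Therefore,
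\[
\ell(P)>\Sigma_P\ge\ell(P-bR_\xi).
\]
Similarly,
\[
\ell(P-bR_z)=\frac{(A-bz)(D-b\eta)}{c+D-b\eta-b\eta z}
\]
is monotone in $z\in[0,c/D]$. It equals $\ell(P)$ at $z=c/D$ and is smaller at $z=\xi$, so it increases. Its value at $z=0$ is $F(\eta)$, which proves Equation \ref{eq:F}. By symmetry,
\[
\Sigma_Q\ge F^*(\eta):=\frac{C\,(B-d/\eta)}{a+B-d/\eta}\qquad\text{if }\eta>d/B.
\]

On $[d/B,D/b]$, each of $F$ and $F^*$ is a concave increasing function of a concave function of $\eta$. So $F+F^*$ is concave there, and its values at the endpoints are $\lambda_4$ and $\lambda_4^*$. If $\eta\le d/B$, then $\Sigma_P\ge F(\eta)\ge\lambda_4$. If $\eta\ge D/b$, then $\Sigma_Q\ge F^*(\eta)\ge\lambda_4^*$. So the loss is again at least $\lambda$.
\end{proof}

\subsection{Arbitrary decompositions}

Assume Equation \ref{eq:six}, and take any decomposition as in Equation \ref{eq:decomp} with three levels, some of whose tables may be zero. Order the levels so that $w_1\ge w_2\ge w_3$. Since $P$ and $Q$ are not proportional, $w_1>w_3$. Write $w_2=\mu w_1+\nu w_3$ with $\mu,\nu\ge0$ and $\mu+\nu=1$, and let
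\[
\tilde P=\mu W_2+W_1,\qquad \tilde Q=\nu W_2+W_3.
\]
This is a decomposition of $(\tilde P,\tilde Q)$ of the special form, with the same loss as the original one. By Lemma \ref{lem:shared}, it suffices to show that $(\tilde P,\tilde Q)$ satisfies Equation \ref{eq:six} and that $\lambda(\tilde P,\tilde Q)\ge\lambda(P,Q)$.

We have $P=w_1\tilde P+w_3\tilde Q$ and $Q=(1-w_1)\tilde P+(1-w_3)\tilde Q$. Solving these equations gives
\[
\tilde P=\frac{1-w_3}{w_1-w_3}\,(P-\epsilon Q),\qquad \tilde Q=\frac{w_1}{w_1-w_3}\,(Q-\epsilon^*P),
\]
where $\epsilon=w_3/(1-w_3)$ and $\epsilon^*=(1-w_1)/w_1$. Both leading factors are at least one. Since $\tilde P$ is nonnegative, $0\le\epsilon\le\min\{b/B,c/C\}$.

Passing from $(P,Q)$ to $(\tilde P,\tilde Q)$ divides each of $AB-ab$, $CD-cd$, $AC-ac$ and $BD-bd$ by $w_1-w_3$. So the last four inequalities in Equation \ref{eq:six} persist, and the upper-case entries remain positive. The same four inequalities show that, within each table, no ratio of a lower-case entry to an upper-case entry increases. For instance, $(b-\epsilon B)/(A-\epsilon a)\le b/A$ because $AB>ab$. So the first two inequalities persist too.

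Each $\lambda_i$ is homogeneous of degree one in $P$. It depends on $Q$ only through $a/C$, $a/B$ and $d/B$, and it is nonincreasing in these ratios. Therefore,
\[
\lambda_i(\tilde P,\tilde Q)\ge\lambda_i(P-\epsilon Q,Q),
\]
provided that the right-hand side is positive. We now bound the right-hand side, writing $\lambda_i$ for $\lambda_i(P,Q)$.
\begin{itemize}
\item For $i=1$, Equation \ref{eq:ell} and $\gamma_{P-\epsilon Q}\le\gamma_P$ show that it is at least $\lambda_1-\epsilon\,[a-(a+B)\gamma_P]$. This is affine in $\epsilon\in[0,b/B]$, with values $\lambda_1$ and $\lambda_3$ at the endpoints by the identity in Equation \ref{eq:l3}.
\item For $i=2$, it equals $\lambda_2$.
\item For $i=3$, the factor $A-ba/B$ is unchanged and the factor $D/(c+D)$ does not decrease. So it is at least $\lambda_3$.
\item For $i=4$, the quantity $D'=D-bd/B$ is unchanged, so it equals $(A-\epsilon a)D'/(c-\epsilon C+D')$. This is monotone in $\epsilon\in[0,c/C]$, with values $\lambda_4$ and $\lambda_2$ at the endpoints.
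\end{itemize}
Hence $\lambda_i(\tilde P,\tilde Q)\ge\lambda(P,Q)$ for every $i$. The exchange in Equation \ref{eq:mirror} gives the same inequality for each $\lambda_i^*(\tilde P,\tilde Q)$. This proves (i). \qed

\end{document}
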